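# NEURAL NETWORKS: A NON-LINEARITY NOT TO CHOOSE

Claude

*Autonomous unpublished manuscript*

### Wiener's problem without smoothness, in dimension two and higher

**Abstract.** Consider networks of any depth that alternate arbitrary affine maps with one fixed homeomorphism $h$ of $\mathbb R^n$ or its inverse, one copy per layer. Is every non-affine $h$ of some use for uniform approximation? We show that for $n\ge2$ the answer is negative. Arbitrarily close to any homeomorphism there is a non-affine $h$ such that every function these networks approximate uniformly on a ball is either affine or Hölder continuous at no point.

Consequently, Wiener's classification of the groups that contain all affine maps has no finite analogue for closed groups of homeomorphisms: for $n\ge 2$ there are continuum many such groups. A parallel result for fractionally-linear maps disproves two of the three assertions of a conjecture of Kwakkel and Tal.

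## 1. FORMULATION OF THE PROBLEM

Kreinovich and Quintana [1991] explain the popular neural non-linearities by symmetry. Their argument starts from a question of Wiener: which groups of transformations of $n$-dimensional space contain all affine maps? For connected finite-dimensional Lie groups of smooth transformations, the answer is the affine group and, if poles are allowed, the fractionally-linear group. The logistic function comes from the case $n=1$. Kreinovich and Quintana also consider non-linearities of several variables, and these are our subject.

Wiener's question is itself a question about deep networks. Take an invertible continuous non-linearity $h:\mathbb R^n\to\mathbb R^n$. The group generated by $h$ and the invertible affine maps consists of the invertible networks built from $h$. Its closure consists of the transformations that these networks can approximate.

**Why does this matter?** The smooth classification suggests that one step beyond fractionally-linear maps already gives a very rich family. If this were true for all continuous $h$, the choice of a non-linearity would mainly affect the size of a network, and a poor choice could be repaired by depth. So we ask:

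*Can every non-affine invertible layer, given enough depth, approximate at least one smooth non-affine function?*

## 2. WHAT IS KNOWN

With unlimited width, any smooth non-linearity suffices [Kreinovich 1991], and so does any continuous non-polynomial one [Leshno et al. 1993]. Bounded width suffices for a continuous non-affine scalar non-linearity that is continuously differentiable, with non-zero derivative, at one point [Kidger Lyons 2020]. For invertible models, Duan and Cai [2023] obtain universal approximation from affine vector fields and a single non-linear one.

Several results without smoothness point in the same direction.

- On the projective line, the orientation-preserving fractionally-linear maps form a maximal closed group of orientation-preserving homeomorphisms [Giblin Markovic 2006].
- In higher dimensions, the projective group and any bijection that breaks a collinear triple can carry any finite tuple of distinct points to any other of the same length [Bogomolov Rovinsky 2013]. So finite data can always be interpolated.
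- Le Roux [2014] proved a maximality theorem for volume-preserving homeomorphisms.

The closest work is [Kwakkel Tal 2013], on closed groups of orientation-preserving homeomorphisms of $S^2$. Its *kernel subgroup conjecture* has three assertions. One concerns Möbius maps and is not treated here. The other two say that a closed group properly containing $SL(3,\mathbb R)$ is either the whole group or the centralizer of the antipodal map.

## 3. WHAT WE PROPOSE

### 3.1. Motivations of the definitions

A negative answer is convincing only if the network is given much freedom. We therefore bound neither depth nor weights, and we allow singular weight matrices. We also allow $h^{-1}$, so that one layer may cancel the irregularities of another. Of the target function we ask only a prescribed modulus of continuity at a single point.

### 3.2. Definitions and the main result

Let $h$ be a homeomorphism of $\mathbb R^n$. By an *$h$-network* we mean a map
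$$a_L\circ h^{\pm1}\circ a_{L-1}\circ\cdots\circ h^{\pm1}\circ a_0:\ \mathbb R^m\to\mathbb R^{m'},$$
where $L\ge0$, the signs, the dimensions $m,m'$ and the affine maps $a_i$ are arbitrary. A function on a convex open set $\Omega\subset\mathbb R^m$ is *$h$-approximable* if it is a limit of $h$-networks, uniformly on compact subsets of $\Omega$.

By a *modulus* we mean a non-decreasing function $\omega:(0,\infty)\to(0,\infty)$ that tends to $0$ at $0$. We call $f$ *$\omega$-continuous at $x$* if $|f(x')-f(x)|\le C\omega(|x'-x|)$ for some $C$ and all $x'\ne x$ near $x$.

**THEOREM 1.** *Let $n\ge2$, let $\omega$ be a modulus, let $h_0$ be a homeomorphism of $\mathbb R^n$, and let $\varepsilon>0$. There is a non-affine homeomorphism $h$ of $\mathbb R^n$, with $|h(x)-h_0(x)|<\varepsilon$ for $|x|\le1/\varepsilon$, such that every $h$-approximable function is either affine or $\omega$-continuous at no point.*

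*Comments.* 1. Take $\omega(r)=1/\log(1/r)$ for small $r$. Then an $h$-approximable function that is Hölder continuous or differentiable at even one point is affine. In particular, $x_1^2$ is not $h$-approximable on any ball.

2. Some irregularity of $h$ is necessary. Suppose $h$ is $C^2$ near $0$, with $h(0)=0$ and $h'(0)=I$, and the image of the first axis has non-zero curvature at $0$. Conjugating by $\mathrm{diag}(t,t^2,\dots,t^2)$ and letting $t\to0$ gives a smooth map $(x_1,x')\mapsto(x_1,x'+x_1^2b)$ with $b\neq0$.

3. The theorem concerns uniform approximation, with one copy of $h$ acting on the whole state in each layer and no skip connections. It makes no claim about coordinatewise non-linearities, parallel copies of $h$, or approximation in the mean.

## 4. WIENER'S PROBLEM: RELATED RESULTS

### 4.1. How many groups contain the affine maps?

We give the group of homeomorphisms of $\mathbb R^n$ the topology of uniform convergence on compact sets.

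**THEOREM 2.** *For every $n\ge2$ and every modulus $\omega$ there are continuum many closed groups of homeomorphisms of $\mathbb R^n$, none contained in another, that contain the affine group and whose non-affine elements are $\omega$-continuous at no point.*

### 4.2. Fractionally-linear maps instead of affine ones

Let $X$ be the projective space $\mathbb{RP}^n$ or the sphere $S^n$. Let $A$ be the group of transformations of $X$ induced by invertible $(n+1)\times(n+1)$ matrices. We define $\omega$-continuity using the round metric.

**THEOREM 3.** *Let $n\ge2$ and let $\omega$ be a modulus. Every homeomorphism of $X$ can be uniformly approximated by homeomorphisms $h\notin A$ with the following property. Every non-constant uniform limit of elements of the group generated by $A$ and $h$ either belongs to $A$ or is $\omega$-continuous at no point. In particular, $A$ is not a maximal closed group of homeomorphisms of $X$.*

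*Comments.* 1. By [Giblin Markovic 2006], this fails for $\mathbb{RP}^1$.

2. Take $X=S^2$ and an orientation-preserving $h$ that does not commute with the antipodal map. The orientation-preserving part of the resulting closed group refutes one assertion of Kwakkel and Tal about $SL(3,\mathbb R)$. Taking $X=\mathbb{RP}^2$ and lifting to $S^2$ refutes the other.

## 5. PROOFS

**Proof of Theorem 1.** The plan is as follows. A network with a noisy layer has a spread of outputs, unless its last affine map is nearly constant. In part 1 we construct a homeomorphism that imitates noise. In part 2 we replace the noise by this homeomorphism and a much smaller noise, for all depths at once. Parts 3 and 4 repeat the replacement until no noise remains.

Two devices are borrowed. One is the simultaneous motion of finitely many points in dimension at least two, used in dynamics to realize pseudo-orbits [Nitecki Shub 1975]. The other is the standard construction of a homeomorphism by rapidly decreasing corrections.

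*Notation.* Let $d$ be the spherical distance on $\mathbb R^n\cup\{\infty\}$. It satisfies $d(x,y)\le2|x-y|$ and is comparable with the Euclidean distance on bounded sets. Every homeomorphism of $\mathbb R^n$ is uniformly continuous for $d$. Put $B(x,r)=\{y\in\mathbb R^n:d(x,y)<r\}$.

We treat relations as multivalued maps and compose them from right to left. The *noise* $N(r)$ is the relation $x\mapsto B(x,r)$.

For an affine map $a$, let $\lambda(a)$ be the operator norm of its linear part, and let $\|a\|=\max_{|x|\le1}|ax|$. Then $\lambda(a)\le\|a\|$ and $|ax|\le\|a\|(1+|x|)$.

### Part 1. A homeomorphism that imitates noise

**LEMMA 1.** *Let $\beta,\eta,\delta,\mu>0$. Let $K$ and $B_0=\{|x|\le r_0\}$ be closed Euclidean balls, and put $\theta=\eta/(5r_0)$. Let $\mathcal C$ be a compact set of affine maps that contains neither the identity nor a constant map. Then there is a homeomorphism $p$ of $\mathbb R^n$ with these properties.*

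*(a) $d(px,x)\le10\beta$ for all $x$.*

*(b) If $a\in\mathcal C$, $x\in K$, $d(y,x)\le\beta$ and $d(y',ax)\le\beta$, then some $x'$ satisfies*
$$|x'-x|<\delta,\qquad d(px',y)<\eta,\qquad d(pax',y')<\eta .$$

*(c) For every affine map $c$, the following holds for all $x\in B_0$ outside an exceptional set of volume less than $\mu$. If $\lambda(c)\ge\theta$, then $pcx=cx$. If $\lambda(c)<\theta$, then $d(pcx,z_c)<\eta$, where $z_c\in\mathbb R^n$ depends only on $c$.*

*Proof.* By a *cap* we mean a small closed cap on a Euclidean sphere. A cap meets each line in at most two points. We first choose disjoint caps and assign targets to them. Then we move the caps to their targets.

*Choice of caps.* The quadruples $(a,x,y,y')$ in (b) form a compact set if we allow $y,y'=\infty$. Fix one of them, $(a_0,x_0,y_0,y_0')$.

Since $a_0$ is not the identity, there is $x_1$ arbitrarily near $x_0$ with $a_0x_1\ne x_1$. Since $a_0$ is not constant and $n\ge2$, there are functions $\varphi(x)=|x-o|^2$ and $\varphi'(x)=|x-o'|^2$ such that $\varphi$ and $\varphi'\circ a_0$ have independent differentials at $x_1$.

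Choose disjoint open balls $D\ni x_1$ and $D'\ni a_0x_1$, and a compact neighborhood $V$ of $a_0$ in $\mathcal C$, such that:

- for every $a\in V$, we have $a(D)\subset D'$, and $(\varphi,\varphi'\circ a)$ is a submersion on $D$;
- $D$ lies within Euclidean distance $\delta/2$ of $x_0$;
- $D\subset B(y_0,2\beta)$ and $D'\subset B(y_0',2\beta)$;
- both balls have $d$-diameter less than $\min(\eta,\beta)/2$.

These data will serve all quadruples with $a\in V$, $|x-x_0|<\delta/2$, $d(y,y_0)<\eta/2$ and $d(y',y_0')<\eta/2$. By compactness, finitely many sets of data serve all quadruples. We process them in turn.

Let $Q$ be the union of the caps already chosen. For $a\in V$, the closed set $Q\cup a^{-1}(Q)$ is nowhere dense, because $a$ is not constant and $Q$ meets lines in finite sets. Choose $x_a\in D$ outside it. Choose small closed balls $O_a\subset D\setminus Q$ about $x_a$ and $O_a'\subset D'\setminus Q$ about $ax_a$.

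By the implicit function theorem, there are a neighborhood of $a$ and open intervals of values $s,s'$ for which every map in that neighborhood takes some point of the cap $O_a\cap\{\varphi=s\}$ into the cap $O_a'\cap\{\varphi'=s'\}$. Cover $V$ by finitely many such neighborhoods. Choose their values $s$ pairwise distinct, and likewise their values $s'$. The resulting caps are disjoint from one another and from $Q$. Give the new caps in $D$ the target $y_0$, and those in $D'$ the target $y_0'$.

In the end we have finitely many disjoint caps $P_i$ with targets $y_i$. Property (b) will hold if $p(P_i)\subset B(y_i,\eta/2)$ for all $i$.

*Thin supports.* For a Borel set $E$, let $w(E)$ be the supremum of the lengths of its intersections with lines. If a compact set $Z$ meets every line in a finite set, then $Z$ has neighborhoods with arbitrarily small $w$. Otherwise there would be lines meeting smaller and smaller neighborhoods in length at least some $s>0$. A limit of these lines would meet every closed neighborhood of $Z$, and hence $Z$ itself, in length at least $s$.

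Suppose now that a connected open set $O$ contains a cap $P$ and a non-empty open set $O'$. Let $Z\subset O$ consist of $P$ and a finite chain of circular arcs joining it to $O'$. Every neighborhood of $Z$ supports a homeomorphism taking $P$ into $O'$: shrink the cap, then push it along the chain. So this move can be made with compact support in $O$ and with $w(\text{support})$ as small as we wish.

*Motion of caps.* Choose paths $\gamma_i:[0,1]\to\mathbb R^n$ of $d$-speed at most $3\beta$, starting in $P_i$ and ending in $B(y_i,\eta/4)$. As $n\ge2$, general position gives $\gamma_i(t)\ne\gamma_j(t)$ for all $t$ and all $i\ne j$. Take $L$ so large that $8\beta/L<\eta/2$ and, for each $k$, the balls $B(\gamma_i(k/L),4\beta/L)$ are pairwise disjoint.

We construct $q_0=\mathrm{id},q_1,\dots,q_{L+1}=p$ with
$$q_{k+1}(P_i)\subset B(\gamma_i(k/L),\beta/L),\qquad 0\le k\le L.$$
Put $q_{k+1}=q_ku_k$, where $u_k$ makes the move just described for all caps, in disjoint open sets $O_i$. For $k=0$, use connected neighborhoods of the caps of $d$-diameter less than $\min(\eta,\beta)/2$. For $k\ge1$, use
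$$O_i=q_k^{-1}\big(B(\gamma_i((k-1)/L),4\beta/L)\big).$$
Consecutive maps differ by less than $\eta/2$ in $d$, and the differences sum to at most $\beta/2+8\beta$. This gives (a) and (b).

To obtain (c), put $\theta_0=\theta$. For $1\le k\le L$, once $q_k$ is known, choose $0<\theta_k<\theta_{k-1}$ so that
$$|x-x'|\le r_0\theta_k\ \Longrightarrow\ d(q_kx,q_kx')<\eta/2 .$$
This implication also holds for $k=0$. Only then choose $u_k$, with support $E_k$ so thin that
$$(2r_0)^{n-1}w(E_k)/\theta_k<\mu\,2^{-k-1}.$$

Slice $B_0$ into chords in the direction most stretched by $c$. If $\lambda(c)\ge\theta_k$, Fubini's theorem shows that $\{x\in B_0:cx\in E_k\}$ has volume less than $\mu2^{-k-1}$. For $\lambda(c)\ge\theta_0$, this proves (c).

Otherwise put $\theta_{L+1}=0$ and take $k$ with $\theta_k\le\lambda(c)<\theta_{k-1}$. Outside a set of volume less than $\mu$, we have $pcx=q_kcx$. This point is within $\eta/2$ of $q_{k-1}cx$, which is within $\eta/2$ of $z_c=q_{k-1}(c(0))$. The lemma is proved.

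### Part 2. Reducing the noise at all depths at once

A *level* is a triple $(g,\beta,K)$, where $g$ is a homeomorphism of $\mathbb R^n$, $\beta>0$, and $K$ is a closed Euclidean ball about $0$. Its *letters* are the relations
$$R=gN(\beta),\qquad R^{-1}=N(\beta)g^{-1}.$$
Its *words* are the relations $a_LR^{\pm1}\cdots R^{\pm1}a_0$ with $L\ge0$, where each *link* $a_i$ is an affine map restricted to $K$. In particular, a constant map on $K$ is a word.

**LEMMA 2.** *Let $(g,\beta,K)$ be a level and let $\alpha>0$. There is a homeomorphism $p$ with $d(px,x)\le10\beta$ such that, for every sufficiently large ball $K'$ and every word $W'$ of the level $((gp)^{-1},\alpha,K')$, the relation $N(\alpha)W'N(\alpha)$ contains a word of $(g,\beta,K)$.*

*Proof.* Let $r$ be the radius of $K$. We make the following choices in order.

1. Choose $0<\eta<\min(1,\alpha/2)$ such that $d(x,x')<2\eta$ implies $d(gx,gx')<\alpha/2$.
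2. Choose $r_0\ge r+1$ and $\mu>0$ such that every $B(x,\eta)$ meets $B_0=\{|x|\le r_0\}$ in volume greater than $3\mu$. Put $\theta=\eta/(5r_0)$.
3. Choose $M$ such that $\{|x|\ge M\}$ has $d$-diameter less than $\eta$. Fix $z_\infty$ with $|z_\infty|=M$.
4. Choose $T\ge1$ such that $\|c\|>T$ implies $\mathrm{vol}\{x\in B_0:|cx|<M\}<\mu$. This is possible because, for large $\|c\|$, the set is empty or lies in a thin slab.
5. Choose an open neighborhood $U$ of the identity consisting of invertible affine maps with $\lambda(a)>\theta$ and $d(ax,x)<\eta$ on $B_0$.

Put $\ell=\theta\eta/4$ and $\delta=\eta/(4T)$, and let
$$\mathcal C=\{a\notin U:\ \lambda(a)\ge\ell,\ \|a\|\le T(1+r)+1\}.$$
Take $p$ from Lemma 1. By (c) for the identity, $p$ fixes all of $B_0$ except a set of volume less than $\mu$. Let $K'$ have radius at least $T(1+r_0)+M+1$. Every point to which we apply a link of $W'$ below lies in $K'$.

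The letters of $W'$ are $R'=N(\alpha)gp$ and its inverse. Writing $N=N(\eta)$, we have
$$R'\supset NgNp,\qquad R'^{-1}\supset p^{-1}Ng^{-1}N. \tag{1}$$

*Cancellation.* We claim that $R'aR'^{-1}\supset N$ for $a\in U$. Given $y$, use (c) to choose $x\in B(g^{-1}y,\eta)\cap B_0$ with $px=x$ and $pax=ax$. Both $gx$ and $gax$ are within $\alpha/2$ of $y$. Hence $x\in R'^{-1}(y)$ and $R'(ax)\supset B(y,\eta)$, as claimed.

Factors of this form in $W'$ do not overlap. Replace each of them by $N$, in a single pass, and apply (1) to the remaining letters. We find that $N(\alpha)W'N(\alpha)$ contains a product of *sections*
$$S=N\,p^{e'}a_kNa_{k-1}\cdots Na_1\,p^{-e}N,\qquad e,e'\in\{0,1\},$$
separated by factors $g^{\pm1}$. Here $e=1$ exactly when the preceding letter was $R'^{-1}$, and $e'=1$ exactly when the following letter was $R'$. If $k=e=e'=1$, then $a_1\notin U$.

Every section has an output at every input, since the noise can always lead to a point of $B_0$ fixed by $p$. Put $c_i=a_i\cdots a_1$, as an unrestricted affine map, and $c_0=\mathrm{id}$. We show that $S$ contains either a constant map on $\mathbb R^n$ or the relation
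$$N(\beta)^{e'}\,(c_k|_K)\,N(\beta)^{e}. \tag{2}$$
This will prove the lemma. Indeed, if some section contains a constant map, so does the whole product. Otherwise the relations (2) and the factors $g^{\pm1}$ together form a word of $(g,\beta,K)$.

*Case 1: $\|c_i\|>T$ for some $i$.* Take the first such $i$. From any input, the first noise can lead to a point $x\in B_0$ that is fixed by $p$, satisfies $|c_ix|\ge M$, and is not exceptional for $c_i$. Follow the links exactly up to $c_ix$.

If the next factor is $N$, move to $z_\infty$. If it is $p$, property (c) lets the final noise reach $z_\infty$ or $z_{c_i}$, the choice depending only on $c_i$. All inputs thus reach a common point, so $S$ contains a constant map.

*Case 2: $e'=1$ and $\lambda(a_k)<\theta$.* From any input we can enter $a_k$ at a non-exceptional point of $B_0$. By (c), we can then reach $z_{a_k}$. Again $S$ contains a constant map.

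*Case 3: neither of the above holds.* Let $y'$ be an output of (2) at the input $y$, obtained through a point $x\in K$. Put $x_i=c_ix$.

If $k=e=e'=1$, then $a_1\in\mathcal C$, and (b) gives the path
$$y\to px'\to x'\to a_1x'\to pa_1x'\to y'$$
through $S$.

In all other situations we treat the two ends separately. If $e=0$, then $y=x$. If $e=1$, property (b) gives $x'$ with $|x'-x|<\delta$ and $d(px',y)<\eta$. We pass from $y$ through $px'$ and $x'$ to $a_1x'$, which is within $\eta/2$ of $x_1$, and the next factor is a noise. In either event we can go on to follow the points $x_i$ exactly. If $e'=0$, we arrive at $x_k=y'$.

If $e'=1$, then $a_k$ is immediately preceded by a noise whose input is within $\eta/2$ of $x_{k-1}$. So we can enter $a_k$ at any point at Euclidean distance less than $\eta/4$ from $x_{k-1}$. Since $\lambda(a_k)\ge\theta$, the images of these points include a segment
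$$\{x_k+\ell tu:|t|<1\},\qquad |u|=1.$$
The rank-one map $z\mapsto x_k+\ell z_1u$ belongs to $\mathcal C$. Applying (b) to this map at $0$ gives a point of the segment that $p$ takes to within $\eta$ of $y'$. The final noise reaches $y'$. The lemma is proved.

### Part 3. Construction of $h$

We construct levels $(g_j,\beta_j,K_j)$ for $j\ge1$. Start with $g_1=h_0$ and a small $\beta_1$. After a small perturbation, we may assume that $h_0$ is not affine.

Suppose the $j$-th level is given. By uniform continuity, the outputs of either letter at any input contain a $d$-ball of some fixed radius. Enlarge $K_j$, to a radius $r_j\ge j$, so that each such ball contains a Euclidean ball of a fixed radius $\rho_j$ inside $K_j$. Then every word has an output at each $x\in K_j$.

Put $t_j=\rho_j/(jr_j)$. Every word $W$ of this level has one of two properties:

- *Flat:* there is an affine map $b$ such that $W(x)$ lies within Euclidean distance $1/j$ of $bx$ for all $x\in K_j$.
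- *Thick:* $W(x)$ has Euclidean diameter at least $t_j$ for all $x\in K_j$.

Indeed, a word without letters is flat. In any other word, the possible inputs to the last link $a$ contain a Euclidean ball of radius $\rho_j$. The word is flat, with $b$ constant, if $\lambda(a)\le1/(jr_j)$. Otherwise it is thick.

Now choose $0<\beta_{j+1}\le\beta_j/2$ so small that
$$\beta_{j+1}+\omega\big(\sqrt{\beta_{j+1}}\big)\le t_j/j, \tag{3}$$
$$d(x,x')\le10\beta_{j+1}\ \Longrightarrow\ d(g_j^{-1}x,g_j^{-1}x')\le\beta_j. \tag{4}$$
Apply Lemma 2 with $\alpha=\beta_{j+1}$. It gives $p_j$ and the next level, with $g_{j+1}=(g_jp_j)^{-1}$.

Put $k_j=g_j^{-1}$. Then $k_{j+2}=p_j^{-1}k_jp_{j+1}$. By (4), the uniform $d$-distance between $k_{j+2}$ and $k_j$ is at most $11\beta_j$. So the even and the odd subsequences converge uniformly on $\mathbb R^n\cup\{\infty\}$.

The map $k_{j+1}^{-1}=p_j^{-1}k_j$ is within $10\beta_j$ of $k_j$, so the two limits are mutually inverse. Both fix $\infty$. Let $h$ be the limit of the even subsequence. It is a homeomorphism of $\mathbb R^n$, and
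$$d(hx,k_jx)\le15\beta_j\qquad\text{for even }j. \tag{5}$$
Since $k_2=h_0p_1$, a small $\beta_1$ makes $h$ as close to $h_0$ as required, and non-affine.

The letters converge as well. At an input $x$, all outputs of $N(\beta_j)k_j$ and of $g_{j+1}N(\beta_{j+1})=p_j^{-1}k_jN(\beta_{j+1})$ lie within $11\beta_j$ of $k_jx$. Thus, as $j\to\infty$, all outputs of one letter of level $j$ approach $h(x)$ and all outputs of the other approach $h^{-1}(x)$, uniformly in $x$.

### Part 4. What the networks can approximate

First let $m=m'=n$. Let $f$ be $h$-approximable on $\Omega$ and not affine, and let $x_0\in\Omega$. Choose a compact convex set $Q\subset\Omega$ that contains $x_0$ and on which $f$ is not affine. Choose a compact neighborhood $Q^+\subset\Omega$ of $Q$.

Fix a large $j$, and take a network within $d$-distance $\beta_{j+1}$ of $f$ on $Q^+$. For $J>j$, replace its layers $h^{\pm1}$ by the corresponding letters of level $J$, and restrict its affine maps to $K_J$. This gives a word $W_J$. The network has finitely many layers, so for large $J$ all outputs of $W_J$ on $Q^+$ are within $2\beta_{j+1}$ of the values of $f$.

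Apply Lemma 2 repeatedly, from level $J$ down to level $j$. Since $\sum_{i>j}\beta_i\le2\beta_{j+1}$, we obtain a word $W_j$ of level $j$ with
$$W_j\subset N(2\beta_{j+1})\,W_J\,N(2\beta_{j+1}).$$
Consequently,
$$W_j(x)\subset N(4\beta_{j+1})\big(f(B(x,2\beta_{j+1}))\big)\qquad(x\in Q). \tag{6}$$

If $W_j$ were flat for infinitely many $j$, then (6) would make $f$ a uniform limit of affine maps on $Q$, which it is not. So $W_j$ is thick for all large $j$. The sets in (6) stay in a bounded region, where the two metrics are comparable. Hence (3) gives
$$\operatorname{diam} f\big(B(x_0,2\beta_{j+1})\big)\ge t_j/2\qquad\text{for all large }j. \tag{7}$$

For large $j$, the ball in (7) lies within Euclidean distance $\sqrt{\beta_{j+1}}$ of $x_0$. If $f$ were $\omega$-continuous at $x_0$, then (3) would bound the left side of (7) by a constant times $t_j/j$. This is a contradiction.

For other dimensions, suppose $f$ is $\omega$-continuous at $x_0$. Treat each output coordinate separately, placing it on an axis of $\mathbb R^n$. If $m<n$, compose $f$ with a projection $\mathbb R^n\to\mathbb R^m$. If $m>n$, the case already proved shows that $f$ is affine on every $n$-dimensional affine subspace through $x_0$. As $n\ge2$, every segment in $\Omega$ lies in such a subspace, so $f$ is affine. Q.E.D.

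**Proof of Theorem 2.** For $h$ constructed as above, let $G(h)$ be the closed group generated by $h$ and the affine group. Its non-affine elements are nowhere $\omega$-continuous, and they satisfy (7) with $x_0=0$.

Consider two unfinished runs of the construction, both starting from the same non-affine $h_0$ and the same small $\beta_1$. Suppose that in the first run $t_j$ is known, but $\beta_{j+1}$ has not yet been chosen.

By (5), we can continue the second run until there is $s>0$ such that every possible completion $h'$ of it satisfies
$$\operatorname{diam}h'(B(0,s))<t_j/2.$$
Now continue the first run with $\beta_{j+1}<s/2$. Every completion of the second run then violates inequality (7) of the first run at this index $j$.

Build a binary tree of runs. At each depth, duplicate every run and perform the above operation for every ordered pair of runs. Each infinite branch defines a non-affine homeomorphism. If $h$ and $h'$ come from different branches, then $h'$ violates inequality (7) of $h$ for infinitely many $j$. Therefore $h'\notin G(h)$, and likewise $h\notin G(h')$. Q.E.D.

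**Proof of Theorem 3.** We repeat the construction on $X$ with the round metric $d$. Lines are now great circles or projective lines, and caps lie on small geodesic spheres. Links are elements of $A$ with no restriction of domain. The new point is the treatment of nearly singular matrices.

Normalize each matrix $a$ to have largest singular value $1$. Let $\lambda(a)$ now be its second singular value and $\kappa(a)$ its smallest. Choose orthogonal unit right singular vectors $v$ and $v_*$ for the values $1$ and $\kappa(a)$. For $\kappa>0$, the set $\{a:\kappa(a)\ge\kappa\}$ is compact in $A$. On $\mathbb{RP}^n$ we work with unit representatives.

**1.** Lemma 1 holds with $K=B_0=X$ and compact $\mathcal C\subset A\setminus\{\mathrm{id}\}$, in the following form. Properties (a) and (b) are unchanged, with $d$ as the distance, and so are their proofs. Property (c) holds for $c\in A$ with some $\theta<1/2$, and $z_c$ may also depend on the sign of $\langle x,v\rangle$.

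To prove this version of (c), first discard a band $|\langle x,v\rangle|<\tau$ of volume less than $\mu/2$. On the rest use the charts $\pm v+\xi$, where $\xi\perp v$ and $|\xi|\le1/\tau$, and the corresponding charts about $\pm cv$. In these charts $c$ is a linear map of norm $\lambda(c)\le1$. The charts preserve lines and are bi-Lipschitz with constants depending only on $\tau$. So the same slicing argument applies, with the $\theta_k$ and the bounds on $w(E_k)$ reduced by these constants.

**2.** Call a relation $S$ *merging* if there is $z$ such that $S(x)\cap S(z)\ne\emptyset$ for every $x$. This property survives enlarging $S$, and composing it on either side with relations that contain homeomorphisms.

*Claim.* For each $\eta\in(0,1)$ there are $\kappa,\mu>0$ with the following property. If $\kappa(a)<\kappa$, and $p$ satisfies (c) or is the identity, then $N(\eta)p^{e'}ap^{-e}N(\eta)$ is merging for all $e,e'\in\{0,1\}$.

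We prove this with $z=v_*$. Given $x$, choose $x_1\in B(x,\eta/2)$ with $|\langle x_1,v\rangle|\ge\eta/8$. Let $x_2$ be the unit vector along $v_*+(\eta/4)x_1$. Then $x_2\in B(v_*,\eta/2)$. Also, $\langle x_2,v\rangle$ has the sign of $\langle x_1,v\rangle$ and absolute value at least $\eta^2/40$.

The vector $ax_2$ is a positive multiple of $ax_1+(4/\eta)av_*$. So $d(ax_1,ax_2)<\eta/4$ when $\kappa$ is small enough in terms of $\eta$.

On the set $|\langle\cdot,v\rangle|\ge\eta^2/80$, the map $a$ is Lipschitz with a constant depending only on $\eta$. Hence there are balls about $x_1$ and $x_2$, of a radius less than $\eta/2$ that depends only on $\eta$, which lie on one side of $v^\perp$ and are mapped by $a$ into $B(ax_1,\eta/2)$.

Let $\mu$ be less than a third of their volume. Each ball contains a point that is fixed by $p$ and is not exceptional for $a$. By (c), the images of these two points under $p^{e'}ap^{-e}$ lie within $\eta$ of a common point. This proves the claim.

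**3.** Lemma 2 now holds with the conclusion that $N(\alpha)W'N(\alpha)$ contains a word of the preceding level *or is merging*.

Choose $\eta$ as before and take $\kappa,\mu$ from the claim. Choose $U$ so that its elements satisfy $\lambda(a)>1/2$ and move every point by less than $\eta$. Let $\Lambda$ bound the Lipschitz constants of $a^{\pm1}$ for $\kappa(a)\ge\kappa$. Apply Lemma 1 with
$$\mathcal C=\{a\notin U:\kappa(a)\ge\kappa\},\qquad\delta=\eta/(4\Lambda).$$
Cancellation and the division into sections are unchanged.

If some link of a section has $\kappa(a_i)<\kappa$, the claim shows that the whole product is merging. Otherwise every section contains (2), by the argument of Case 3. Only the last step of that argument changes. Property (b) gives $x''$ with $d(x'',x_k)<\delta$ and $d(px'',y')<\eta$. We enter $a_k$ at $a_k^{-1}x''$, which is within $\eta/2$ of $x_{k-1}$.

**4.** Each letter of level $j$ contains $N(s_j)g_j^{\pm1}$ for some $0<s_j<1/j$. Apply the claim, with $\eta=s_j$ and $p=\mathrm{id}$, to the last link of a word $W$. If that link is not nearly singular, it is uniformly bi-Lipschitz. So there is $t_j>0$ such that one of the following holds:

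- $W$ has no letters, and so belongs to $A$;
- $N(s_j)W$ is merging;
- every $W(x)$ has diameter at least $t_j$.

With these $t_j$, construct $h$ as in part 3 of the proof of Theorem 1, starting from any $h_0\notin A$. Such $h_0$ are dense.

Let $f$ be a non-constant uniform limit of elements of the group generated by $A$ and $h$. By uniform continuity, $N(s)fN(s)$ is not merging for small $s$. Therefore, for large $j$, the descent from level $J$ never produces a merging relation. It gives a word $W_j$ satisfying (6) on all of $X$, and $N(s_j)W_j$ is not merging either.

If $f$ is $\omega$-continuous at some point, then (3) and (6) exclude the third alternative for large $j$. So $f$ is a uniform limit of elements $a_j\in A$. By the claim, $\kappa(a_j)$ stays away from $0$, since $f$ is not constant. Compactness gives $f\in A$.

The last argument also shows that $A$ is closed among homeomorphisms, so $h\notin A$ when $\beta_1$ is small. Finally, the closed group generated by $A$ and $h$ is proper: for $\omega(r)=r$ it contains no diffeomorphism outside $A$. Q.E.D.
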